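\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Osc}{\operatorname{Osc}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Optimal weights for weak Poincar\'e inequalities]{Optimal weights and two-sided perturbation bounds for weak Poincar\'e inequalities.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper takes up two problems studied by Cattiaux, Cordero-Encinar and Guillin, for an arbitrary probability measure $\nu$ on $\R^d$ with locally Lipschitz potential. First, we construct a weight for which both the weighted and the converse weighted Poincar\'e inequality hold, and whose square has the optimal weak Poincar\'e rate of $\nu$ as its quantile function, up to universal constants. This also gives a converse to the Lyapunov criterion. Second, we construct one function $\tau$ whose quantiles under $\mu\propto e^{-U}\nu$ bound the optimal rate of $\mu$ from above and from below, for every $U$ whose gradient is small on the scale of the weight. Exact asymptotic rates follow for slowly varying perturbations of Cauchy and Subbotin distributions.
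\end{abstract}

\maketitle

\section{Introduction}

A Langevin diffusion has no spectral gap when its invariant measure has heavy tails or arbitrarily deep wells. Three tools are used to measure what remains: weak Poincar\'e inequalities \cite{RW,BCR}, weighted Poincar\'e inequalities \cite{BL,CGGR}, and Lyapunov conditions \cite{BCG,CZ}. The usual route starts from a Lyapunov function, derives a weight from it, and reads a weak inequality off the tail of the weight. We show that this route can always be travelled backwards, with no loss beyond constants.

\noindent\textbf{Setting.}
Throughout, $\nu=e^{-W}dx$ is a probability measure on $\R^d$, and the potential $W$ and all perturbations $U$ are locally Lipschitz. We write
$$L=\Delta-\nabla W\cdot\nabla,\qquad \cE_\nu(f)=\int|\nabla f|^2d\nu,$$
and $m_f$ stands for any $\nu$-median of $f$. For a probability measure $\mu$ and a function $h\ge0$, the upper quantile function is
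$$q_\mu(h,s)=\inf\{t\geq 0:\ \mu(h>t)\le s\},\qquad 0<s<1 .$$

\subsection{Weak Poincar\'e inequalities and their weights}

The \emph{optimal rate} $\beta_\nu(s)$ is the least constant such that, for all bounded $f$,
\begin{equation}\label{weak}
\Var_\nu(f)\le\beta_\nu(s)\,\cE_\nu(f)+s\,\Osc^2(f).
\end{equation}
It is finite for $s>0$ \cite{RW} and positive for $s<1/4$. The \emph{weighted} and \emph{converse weighted} Poincar\'e inequalities with weight $\omega$ are
\begin{align}
\Var_\nu(f)&\le\int|\nabla f|^2\,\omega^2\,d\nu,\label{direct}\\
\int(f-m_f)^2\,\omega^{-2}\,d\nu&\le\cE_\nu(f).\label{converse}
\end{align}
The first gives a spectral gap to the diffusion preconditioned by $\omega^2$. The second gives one to the diffusion run at speed $\omega^2$. By splitting $\int(f-m_f)^2d\nu$ according to whether $\omega^2\le t$, one sees \cite{CGGR} that every weight satisfying \eqref{converse} obeys
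\begin{equation}\label{easy}
\beta_\nu(s)\le q_\nu(\omega^2,s).
\end{equation}

Cattiaux, Cordero-Encinar and Guillin \cite[Section 4]{CCG} look for a weight that reverses \eqref{easy}, and propose a radial one. Their formula is right for radial measures after a change of constants (Remark \ref{remradial}), but it fails in general, and there need not be any optimal radial weight (Example \ref{excounter}). Our first result, Theorem \ref{thmweight}, is that an optimal weight nevertheless always exists. There is a locally bounded $\omega$ satisfying both \eqref{direct} and \eqref{converse}, with
$$q_\nu(\omega^2,s)\le C\,\beta_\nu(s/C),\qquad 0<s<1 .$$
The constant $C$ is universal. No symmetry, convexity or moment condition on $\nu$ is needed, and no regularity of $s\mapsto\beta_\nu(s)$. Corollary \ref{corlyap} then provides a Lyapunov function with the same rate.

\subsection{Perturbed measures}

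The main subject of \cite{CCG} is the rate of $\mu\propto e^{-U}\nu$. The results there, like the earlier ones in \cite{RW}, are upper bounds. The examples of \cite{CCG} suggest that $U$ should be measured against the scale on which $\nu$ concentrates.

We obtain matching lower bounds in this regime. We attach to $\nu$ a function $\tau$, its \emph{relaxation time}. Theorem \ref{thmperturb} states that if $\omega|\nabla U|\le2^{-8}$, with $\omega$ the weight above, then
$$C^{-1}\beta_\mu(s)\le q_\mu(\tau,s)\le C\,\beta_\mu(s/C).$$
The function $\tau$ does not depend on $U$. So the rate of each such perturbation is found by integrating $e^{-U}$ over the same sets $\{\tau>t\}$.

For measures without spectral gap, Theorem \ref{thmasymp} gives a version as $s\to0$ whose constants tend to $1$ with the size of the perturbation. For instance, let $\nu$ be the generalized Cauchy distribution with tail exponent $\alpha$, and assume $|x||\nabla U(x)|\to0$ at infinity. Then
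$$\beta_\mu(s)\sim j_{\alpha/2}^{-2}\;q_\mu(|x|^2,s)\qquad(s\to0),$$
where $j_{\alpha/2}$ is the first positive zero of the Bessel function $J_{\alpha/2}$.

\subsection{Related work and origin of the methods}

For the ordinary Poincar\'e inequality, the equivalence with a Lyapunov condition is proved in \cite{BBCG,CGZ}. For weak inequalities, the implications starting from a Lyapunov condition are in \cite{BCG,CGGR,CZ}, and a capacity criterion is in \cite{BCR}. Schmidt \cite{Sch} relates weak and ordinary Hardy inequalities through criticality theory. Cui, Tong and Zahm \cite{CTZ} obtain optimal matrix weights from moment maps; their criterion is the mean trace, which requires a finite variance. Whether \eqref{weak} at a single value of $s$ makes $\nu$ close to a measure with a spectral gap is a different question, asked in \cite{HMRW} and partly answered for finite chains in \cite{HJLWZ}. Here one weight has to serve for all $s$ at once.

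Turning a weak type estimate into a weighted one is the theme of the factorization theorems of Nikishin, Maurey and Pisier \cite{Ni,Mau,Pi}. These are the closest antecedents of the converse inequality when $\beta_\nu$ is a power, and Lemma \ref{lemcore} is Nikishin's exhaustion argument. The nested maximizers of Section \ref{secrelax} are a continuous analogue of Fujishige's optimal base of a polymatroid \cite{Fu}. We also use the Lewy--Stampacchia estimate \cite{LS}, Maz'ya's truncation \cite{Maz}, the truncation method for equations with $L^1$ data \cite{BG}, and the substitution $f\mapsto fe^{-U/2}$ as in \cite{CG,CCG}.

\subsection{Outline and conventions}

Section \ref{secrelax} constructs $\tau$. Section \ref{secweight} constructs the weight and the Lyapunov function, and Section \ref{secperturb} treats perturbations. The examples are in Section \ref{secradial}. Technical proofs are collected in two appendices.

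Functions $f,g,h$ inside an energy belong to $H^1_{loc}(\R^d)$, and $\Osc$ is the essential oscillation. A \emph{test function} is a bounded function of finite energy. We fix cutoffs $\zeta_R$ with $\one_{B(0,R)}\le\zeta_R\le\one_{B(0,2R)}$ and $|\nabla\zeta_R|\le1/R$. Since the measures are finite, $\zeta_Rf\to f$ in $L^2$ and in energy for every test function $f$. Bilinear forms are denoted by the same letter as quadratic ones, and the index $\nu$ is often dropped.

\section{The relaxation time of a measure.}\label{secrelax}

It is convenient to replace the centering in \eqref{weak} by a killing term. A \emph{pinning} is a function $k=t_0^{-1}\one_K$, where $t_0>0$ and $K$ is a Borel set of positive measure. Given a pinning, set
$$\cQ_\nu(f)=\cE_\nu(f)+\nu(kf^2),\qquad\Phi_t(g)=\nu(g^2)-t\,\cQ_\nu(g),$$
$$\sigma_\nu(t)=\sup_{0\le g\le1}\Phi_t(g),\qquad\beta^k_\nu(s)=\inf\{t>0:\ \sigma_\nu(t)\le s\}.$$
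Thus $\beta_\nu^k(s)$ is the least constant in the pinned inequality
$$\nu(f^2)\le\beta^k_\nu(s)\,\cQ_\nu(f)+s\|f\|_\infty^2 .$$
The next theorem identifies $\sigma_\nu$ exactly as the tail of a function.

\begin{theorem}\label{thmtau}
Fix a pinning. For $t\ge t_0$, the functional $\Phi_t$ has a largest maximizer $g_t$ in $\{0\le g\le1\}$. The functions $g_t$ are $C^1$, each is either positive or identically zero, and they decrease from $g_{t_0}=1$ to $0$, locally uniformly as $t\to\infty$. Define
$$\tau(x)=\sup\{t\ge t_0:\ g_t(x)=1\}.$$
Then $\tau$ is locally bounded, and for every $t>t_0$:
\begin{enumerate}
\item[(1)] $\{g_t=1\}=\{\tau>t\}$ up to a null set, and for all test functions $\varphi$,
\begin{equation}\label{EL}
\cQ(g_t,\varphi)=\frac1t\int_{\{\tau\le t\}}g_t\,\varphi\,d\nu\,;
\end{equation}
\item[(2)] for all $f$, $\ \int_{\{\tau\le t\}}f^2d\nu\le t\,\cQ(f)$;
\item[(3)] $\sigma_\nu(t)=\nu(\tau>t)$.
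\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Existence and monotonicity.} A maximizing sequence has bounded energy. By Rellich's theorem, a subsequence converges almost everywhere and weakly in $H^1_{loc}$, and its limit is a maximizer. The same argument gives a maximizer $g_t$ for which $\nu(g_t^2)$ is largest. We have
$$\Phi_t(g\vee h)+\Phi_t(g\wedge h)=\Phi_t(g)+\Phi_t(h).$$
So the maximum of two maximizers is a maximizer, and $g_t$ dominates all the others. The same identity gives, for every test function $0\le h\le1$,
\begin{equation}\label{modular}
\nu\big(h^2-(h\wedge g_t)^2\big)\le t\,\big(\cQ(h)-\cQ(h\wedge g_t)\big).
\end{equation}
Take $h=g_{t'}$ with $t'>t$, and write \eqref{modular} as $0\le D\le tE$. Maximality of $g_{t'}$ gives $D\ge t'E$. Hence $D=0$, that is, $g_{t'}\le g_t$. Also $g_{t_0}=1$, because $1-t_0k\ge0$.

\emph{The equation.} Fix $t>t_0$, and put $g=g_t$ and $\Lambda(\varphi)=t^{-1}\nu(g\varphi)-\cQ(g,\varphi)$. Since $\Phi_t(|h|)=\Phi_t(h)$, the function $g$ also maximizes $\Phi_t$ over $\{|h|\le1\}$. Therefore $\Lambda(\varphi)\ge0$ for test functions $\varphi\ge0$, and $\Lambda(\varphi)=0$ if $\varphi$ vanishes on $\{g>1-\delta\}$ for some $\delta>0$.

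Let $\chi_\delta$ be Lipschitz and non-decreasing, equal to $0$ on $[0,1-2\delta]$ and to $1$ on $[1-\delta,1]$. For $\varphi\ge0$,
$$\Lambda(\varphi)=\Lambda(\varphi\chi_\delta(g))\le\frac1t\int\varphi\chi_\delta(g)\,d\nu-\int\chi_\delta(g)\nabla g\cdot\nabla\varphi\,d\nu .$$
As $\delta\to0$ the right side tends to $t^{-1}\int_{\{g=1\}}\varphi\,d\nu$, since $\nabla g=0$ a.e.\ on $\{g=1\}$. Thus $Lg-kg+g/t=\ell$ for a function $\ell$ with $0\le\ell\le t^{-1}\one_{\{g=1\}}$.

By elliptic regularity, $g\in W^{2,p}_{loc}$ for all finite $p$. So $g$ is $C^1$, and $Lg=0$ a.e.\ on $\{g=1\}$. On this set $\ell=1/t-k$. As $\ell\geq 0$ and $t>t_0$, this forces $k=0$ a.e.\ there. We obtain
\begin{equation}\label{pde}
-Lg+kg=t^{-1}g\,\one_{\{g<1\}} .
\end{equation}
By cutoff and mollification, \eqref{pde} may be integrated against any test function. Choosing $g$ itself gives $\sigma_\nu(t)=\Phi_t(g)=\nu(g=1)$.

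Equation \eqref{pde} has the form $Lg=cg$ with $|c|\le1/t_0$. Harnack's inequality \cite[Theorem 8.20]{GT} therefore holds on each ball, uniformly in $t$, and $g_t$ is positive or zero. From $\Phi_t(g_t)\ge0$ we get $\nu(kg_t^2)\le1/t$. Hence $g_t\to0$ locally uniformly, and $\tau$ is locally bounded.

The function $\sigma_\nu$ is convex, hence continuous. So $\{\tau>t\}=\bigcup_{t'>t}\{g_{t'}=1\}$ has measure $\sigma_\nu(t)$. This set is contained in $\{g_t=1\}$, which proves (1) and (3).

\emph{Proof of (2).} By truncation we may assume that $f$ is a test function. If $g\equiv0$, then $\sigma_\nu(t)=0$ and (2) follows by homogeneity. Otherwise take $\varphi=f^2/(g+\delta)$ in \eqref{EL}. We have $\nabla g\cdot\nabla\varphi\le|\nabla f|^2$ and $kg\varphi\le kf^2$, and it remains to let $\delta\to0$.
\end{proof}

To get universal constants, we need a pinning that costs no more than the energy. In general the set $K$ below is not a ball.

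\begin{lemma}\label{lemcore}
Let $\beta_0=\beta_\nu(2^{-8})$ and $t_0=2^{13}\beta_0$. There is a Borel set $K$ with $\nu(K)\ge3/4$ such that $\int_K(f-m_f)^2d\nu\le t_0\,\cE(f)$ for all $f$.
\end{lemma}

We fix such a set and call $t_0^{-1}\one_K$ the \emph{standard pinning}. With $\pi=\nu(\,\cdot\,|K)$, it satisfies
\begin{equation}\label{center}
\cQ(f-\pi(f))\le\cQ(f-m_f)\le2\,\cE(f).
\end{equation}

\begin{lemma}\label{lemcompare}
Let $k=t_0^{-1}\one_K$ be any pinning.
\begin{enumerate}
\item[(1)] If $\nu(K)\ge1/2$, then $\sigma_\nu\big(5\beta_\nu(s)+4t_0\big)\le5s$ for all $s>0$.
\item[(2)] Assume that $K$ is a ball and that $\nu$ satisfies no Poincar\'e inequality. Then $\sigma_\nu>0$, and for each $\varepsilon\in(0,1)$ and all small enough $s$,
$$(1-\varepsilon)\,\beta^k_\nu((1+\varepsilon)s)\le\beta_\nu(s)\le(1+\varepsilon)\,\beta_\nu^k(s).$$
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix \ref{appA}. We record two elementary facts for later use. If $\eta$ is a probability measure and $\eta(A)\ge1/2$, then $|\eta(f)|/\sqrt2\le\|f-\eta(f)\|_2+\|f\one_A\|_2$, so that
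\begin{equation}\label{five}
\eta(f^2)\le5\Var_\eta(f)+4\,\eta(f^2\one_A).
\end{equation}
If $f\ge0$ and $h_i=\min(1,(2^{-i}f-1)_+)$ for $i\in\mathbb Z$, then almost everywhere
\begin{equation}\label{trunc}
f^2\le16\sum_i4^i\one_{\{h_i=1\}},\qquad\sum_i4^i|\nabla h_i|^2=|\nabla f|^2,\qquad\sum_i4^ih_i^2\le f^2 .
\end{equation}

\section{From weak to weighted Poincar\'e inequalities.}\label{secweight}

\begin{theorem}\label{thmweight}
There is a universal constant $C$ with the following property. For every $d$ and every probability measure $\nu=e^{-W}dx$ on $\R^d$ with $W$ locally Lipschitz, there is a locally bounded Borel weight $\omega$ such that $\omega^2\ge\beta_\nu(2^{-8})$, both \eqref{direct} and \eqref{converse} hold for all $f\in H^1_{loc}$, and
$$\beta_\nu(s)\le q_\nu(\omega^2,s)\le C\,\beta_\nu(s/256),\qquad0<s<1 .$$
\end{theorem}

We build one weight for each inequality and take the larger. Put $t_j=2^jt_0$.

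For the converse inequality, Theorem \ref{thmtau} (2) controls each scale $t_j$ separately, but adding these bounds would spend the whole energy once per scale. Inequality \eqref{modular} shares it between the scales.

\begin{proposition}\label{propconverse}
Fix any pinning, and let $T_1(x)=\min\{t_j:\ g_{t_j}(x)\le1/2\}$. Then $T_1$ is locally bounded, and
$$\int\frac{f^2}{T_1}\,d\nu\le22\,\cQ(f)\quad\text{for all }f,\qquad\nu(T_1>t_j)\le8\,\sigma_\nu(t_{j-1})\quad\text{for }j\ge1 .$$
\end{proposition}

\begin{proof}
Local boundedness follows from Theorem \ref{thmtau}. Since $t_j\cQ(g_{t_j})\le\nu(g_{t_j}^2)$, we have $\sigma_\nu(t_{j-1})\ge\Phi_{t_{j-1}}(g_{t_j})\ge\frac12\nu(g_{t_j}^2)$. Chebyshev's inequality gives the tail bound.

Let $0\le h\le1$ be a test function and put $h^{(j)}=h\wedge g_{t_j}$, so that $h^{(0)}=h$. Apply \eqref{modular} to $h^{(j)}$ with $t=t_{j+1}$, divide by $t_{j+1}$ and sum over $j$. The right sides telescope, and
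$$\int\sum_{j\ge0}\frac{(h^{(j)})^2-(h^{(j+1)})^2}{t_{j+1}}\,d\nu\le\cQ(h).$$
All terms are non-negative. At a point where $h=1$ and $T_1=t_n$, those with $j<n$ add up to at least $(1-g_{t_n}^2)/t_n\ge3/(4T_1)$. Thus
$$\int_{\{h=1\}}T_1^{-1}d\nu\le\tfrac43\,\cQ(h).$$
Now use \eqref{trunc} for $|f|$.
\end{proof}

The direct inequality is harder. Its weight must be large not only where the diffusion is trapped, but also along the bottlenecks through which it escapes. We locate these with one Lyapunov function per scale, supplied by the following form of the Allegretto--Piepenbrink principle.

\begin{lemma}\label{lemlyap}
Let $a,c\ge0$ be bounded Borel functions with $\nu(c)>0$. Assume that $\nu(af^2)\le\frac12\big(\cE(f)+\nu(cf^2)\big)$ for all $f$. Then there is $F\ge1$ of finite energy, belonging to $W^{2,p}_{loc}$ for all finite $p$, such that
$$-LF=(a-c)F+c,$$
almost everywhere and against all test functions.
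\end{lemma}

\begin{proof}
By the Poincar\'e inequality on balls, $\cE(f)+\nu(cf^2)$ is the squared norm of a Hilbert space, which contains the test functions. The form $\cE(f)+\nu((c-a)f^2)$ is equivalent to it. So $\cE(w)+\nu((c-a)w^2)-2\nu(aw)$ has a unique minimizer $w$. It is non-negative, since $|w|$ does at least as well, and it solves $-Lw+(c-a)w=a$. Take $F=1+w$ and apply elliptic regularity.
\end{proof}

\begin{proposition}\label{propdirect}
Use the standard pinning. There is a locally bounded Borel function $T_2\ge t_0$ such that
$$\Var_\nu(f)\le1056\int T_2|\nabla f|^2d\nu\quad\text{for all }f,\qquad\nu(T_2>t_j)\le10\,\sigma_\nu(t_{j-1})\quad\text{for }j\ge2 .$$
\end{proposition}

\begin{proof}
\emph{Step 1: one equation per scale.} Let $S_1=\{\tau\le t_1\}$ and $S_j=\{t_{j-1}<\tau\le t_j\}$ for $j\ge2$. Put $p_j=\nu(S_j)$ and $P_n=\sum_{j\ge n}p_j$, so that $P_n=\sigma_\nu(t_{n-1})$ for $n\ge2$. Theorem \ref{thmtau} (2) and \eqref{center} give
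$$\int_{S_j}f^2d\nu\le2\int_{S_j}(f-\pi(f))^2d\nu+2p_j\pi(f)^2\le4t_j\,\cE(f)+2p_j\,\pi(f^2).$$
If $p_j>0$, Lemma \ref{lemlyap} therefore applies with
$$a_j=\frac{\one_{S_j}}{8t_j},\qquad c_j=\frac{p_j}{2t_j}\,\frac{\one_K}{\nu(K)},$$
and yields a function $F_j$. If $p_j=0$, take $F_j=1$. Set $u_j=t_j\ln F_j$. Testing the equation of $F_j$ with $\varphi/F_j$ shows that
\begin{equation}\label{riccati}
-Lu_j=\frac18\one_{S_j}+\frac{|\nabla u_j|^2}{t_j}-\frac{p_j}2\Big(1-\frac1{F_j}\Big)\frac{\one_K}{\nu(K)}
\end{equation}
against all test functions $\varphi$. The choice $\varphi=1$ shows that the right side has mean zero. Its last term has mass at most $p_j/2$. Hence
\begin{equation}\label{L1}
|\cE(u_j,\varphi)|\le p_j\|\varphi\|_\infty .
\end{equation}
In Appendix \ref{appB} we deduce from local elliptic estimates that
\begin{equation}\label{local}
\sum_j\ \sup_B|\nabla u_j|<\infty\qquad\text{for every ball }B .
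\end{equation}
So the vector fields $Y_n=\sum_{j\ge n}\nabla u_j$ are continuous, and they tend to $0$ locally uniformly.

\emph{Step 2: the fields $Y_n$ are rarely large.} We claim that for $t>t_0$,
\begin{equation}\label{weaktype}
\nu\big(|Y_n|^2>t,\ \tau\le t\big)\le3P_n .
\end{equation}
Let $H=\sum_{j=n}^Nu_j$, and let $\psi$ be $(H-m_H)/t$ truncated to $[-1,1]$. By \eqref{L1}, $t\,\cE(\psi)=\cE(H,\psi)\le P_n$. Zero is a median of $\psi$, so Theorem \ref{thmtau} (2) and \eqref{center} give
$$\nu(|\psi|=1,\ \tau\le t)\le t\,\cQ(\psi)\le2P_n .$$
On $\{|\psi|<1\}$ we have $\nabla H=t\nabla\psi$, so that
$$\nu(|\psi|<1,\ |\nabla H|^2>t)\le t\,\cE(\psi)\le P_n .$$
Add the two bounds and let $N\to\infty$, using Fatou's lemma.

\emph{Step 3: the weight.} Choose $\mathcal N=\{n_1<n_2<\cdots\}$ with $n_1\geq 2$ and $P_{n_{i+1}}\le P_{n_i}/2$. Let $T_2(x)$ be the smallest $t_j$, $j\ge1$, such that
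$$|Y_j(x)|^2\le t_j\quad\text{and}\quad|Y_n(x)|^2\le t_j\ \text{ for all }n\in\mathcal N\text{ with }n>j .$$
It is locally bounded by Step 1. For $j\ge2$, \eqref{weaktype} gives
$$\nu(T_2>t_j)\le\nu(\tau>t_j)+3P_j+3\sum_{n\in\mathcal N,\,n>j}P_n\le10\,\sigma_\nu(t_{j-1}).$$

\emph{Step 4: the inequality.} By truncation and Fatou's lemma, we may assume that $f$ is bounded, that $\int T_2|\nabla f|^2d\nu<\infty$, and that $\pi(f)=0$. Fix $n\in\mathcal N$. Test \eqref{riccati} with $f^2$ and sum over $j<n$:
\begin{equation}\label{sum}
\frac18\int_{\{\tau\le t_{n-1}\}}f^2d\nu+\sum_{j<n}\int\frac{f^2|\nabla u_j|^2}{t_j}\,d\nu\le\int2f\nabla f\cdot\sum_{j<n}\nabla u_j\,d\nu+\frac12\pi(f^2).
\end{equation}
Consider a point where $T_2=t_i$. For $j<\min(i,n)$ we use
$$2f\nabla f\cdot\nabla u_j\le t_j^{-1}f^2|\nabla u_j|^2+t_j|\nabla f|^2,$$
and these $t_j$ add up to at most $T_2$. If $i<n$, the remaining gradients add up to $Y_i-Y_n$, whose length is at most $2\sqrt{T_2}$. They contribute at most $\frac1{16}f^2+64\,T_2|\nabla f|^2$. Finally $\frac12\pi(f^2)\le t_0\cE(f)$ by Lemma \ref{lemcore}.

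The sum on the left of \eqref{sum} is finite, so it can be cancelled. This leaves
$$\frac18\int_{\{\tau\le t_{n-1}\}}f^2d\nu\le\frac1{16}\nu(f^2)+66\int T_2|\nabla f|^2d\nu .$$
Let $n\to\infty$ in $\mathcal N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmweight}]
Use the standard pinning and put $\omega^2=1056\max(T_1,T_2)$. Proposition \ref{propdirect} gives \eqref{direct}. Proposition \ref{propconverse}, applied to $f-m_f$, and \eqref{center} give \eqref{converse}, hence also \eqref{easy}.

Given $s$, let $t=5\beta_\nu(s/90)+4t_0$ and choose $j$ with $t\le t_{j-1}<2t$. By the two propositions and Lemma \ref{lemcompare} (1),
$$\nu(\omega^2>1056\,t_j)\le18\,\sigma_\nu(t)\le s .$$
Thus $q_\nu(\omega^2,s)\le4224\,t$. Since $\beta_\nu$ is non-increasing, $t\le(5+2^{15})\beta_\nu(s/256)$.
\end{proof}

\begin{corollary}\label{corlyap}
Let $\nu$, $\omega$ and $C$ be as in Theorem \ref{thmweight}, and put $\phi=1/(10\,\omega^2)$. There are $b,R>0$ and a function $F\ge1$, in $W^{2,p}_{loc}$ for all finite $p$, such that
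$$\frac{LF}F\le-\phi+b\,\one_{B(0,R)}\quad\text{a.e.},\qquad q_\nu(1/\phi,s)\le10\,C\,\beta_\nu(s/256).$$
\end{corollary}

\begin{proof}
Choose $B=B(0,R)$ carrying at least half of the finite measure $\omega^{-2}\nu$. By \eqref{five} for this measure and \eqref{converse},
$$\int f^2\omega^{-2}d\nu\le5\,\cE(f)+4\int_Bf^2\omega^{-2}d\nu .$$
Apply Lemma \ref{lemlyap} with $a=\phi$ and $c=\omega^{-2}\one_B$, and take $b=\sup\omega^{-2}$.
\end{proof}

\begin{remark}
The criterion of \cite[Lemma 2.4]{CZ}, which is Theorem 2.8 of \cite{CCG}, turns such a drift condition into a bound of $\beta_\nu$ by the quantile function of $1/\phi$, times a constant that depends on $b$ and on the ball. Its proof uses one integration by parts, for which $W^{2,p}_{loc}$ regularity is enough. So the Lyapunov method can always reach the optimal rate, up to constants.

Optimality of $\omega$ refers to \eqref{easy}, that is, to the weights satisfying \eqref{converse}. We do not claim that $\omega$ is minimal among the weights that satisfy only \eqref{direct}.
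\hfill$\diamondsuit$
\end{remark}

\section{Two-sided bounds for perturbed measures.}\label{secperturb}

In this section $\tau$ and $g_t$ always belong to $\nu$, while $\cQ_\mu$, $\sigma_\mu$ and $\beta_\mu^k$ are formed with $\mu$ and the same pinning. We start with the pinned rates.

\begin{proposition}\label{proppinned}
Fix a pinning, and let $\mu=e^{-U}\nu$ be a probability measure. Assume that for some $\theta\in[0,1)$ and all compactly supported $f$,
\begin{equation}\label{H}
\frac14\int f^2|\nabla U|^2d\nu\le\theta^2\,\cQ_\nu(f).
\end{equation}
Then for all $t>t_0$,
\begin{equation}\label{sandwich}
\sigma_\mu\Big(\frac t{(1-\theta)^2}\Big)\le\mu(\tau>t)\le\sigma_\mu\Big(\frac{1-\theta}{1+\theta}\,t\Big).
\end{equation}
Consequently, for $0<s<1$,
\begin{equation}\label{sandwichq}
(1-\theta)^2\beta_\mu^k(s)\le q_\mu(\tau,s)\le\max\Big(t_0,\ \frac{1+\theta}{1-\theta}\,\beta_\mu^k(s)\Big).
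\end{equation}
\end{proposition}

\begin{proof}
Put $r=e^{-U/2}$, so that $r\nabla f=\nabla(rf)+\frac12rf\nabla U$. For compactly supported $f$, the triangle inequality and \eqref{H} give
\begin{equation}\label{forms}
(1-\theta)^2\cQ_\nu(rf)\le\cQ_\mu(f)\le(1+\theta)^2\cQ_\nu(rf).
\end{equation}
Theorem \ref{thmtau} (2), applied to $rf$, then yields
$$\int_{\{\tau\le t\}}f^2d\mu\le t(1-\theta)^{-2}\cQ_\mu(f).$$
This extends by cutoff to all $0\le f\le1$, and proves the left half of \eqref{sandwich}.

For the right half, we show that the maximizer $g=g_t$ for $\nu$ remains a good competitor for $\mu$. Put
$$M=\int_{\{\tau\le t\}}g^2d\mu,\qquad\rho=\zeta_Rr,\qquad X_R=\cQ_\nu(g\rho)^{1/2}<\infty .$$
By \eqref{H}, $\|g\nabla\rho\|_{L^2(\nu)}\le\theta X_R+1/R$. Taking $\varphi=g\rho^2$ in \eqref{EL}, we get
$$X_R^2=\cQ_\nu(g,g\rho^2)+\int g^2|\nabla\rho|^2d\nu\le\frac Mt+\Big(\theta X_R+\frac1R\Big)^2 .$$
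Hence $\limsup_{R\to\infty}X_R^2\le M/(t(1-\theta^2))$. By \eqref{forms} for $\zeta_Rg$ and Fatou's lemma,
$$\frac{1-\theta}{1+\theta}\,t\,\cQ_\mu(g)\le M .$$
Since $\mu(g^2)-M=\mu(\tau>t)$, this proves \eqref{sandwich}. Inverting it, and using $\tau\ge t_0$, gives \eqref{sandwichq}.
\end{proof}

Call a weight \emph{adapted} to $\nu$ if it satisfies \eqref{direct}, \eqref{converse} and $\omega^2\ge\beta_\nu(2^{-8})$. Theorem \ref{thmweight} provides one. Any other may be used in the next statement, for instance an explicit one.

\begin{theorem}\label{thmperturb}
Let $\tau$ be the relaxation time of $\nu$ for the standard pinning. Let $U$ be locally Lipschitz, with $\omega|\nabla U|\le2^{-8}$ a.e.\ for some adapted weight $\omega$. Then $e^{-U}\in L^1(\nu)$, and the probability measure $\mu\propto e^{-U}\nu$ satisfies
$$\frac1{24}\,\beta_\mu(s)\le q_\mu(\tau,s)\le C\,\beta_\mu(2^{-11}s),\qquad0<s<1,$$
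where $C$ is universal.
\end{theorem}

\begin{proof}
Write $\delta=2^{-8}$ and $r=e^{-U/2}$, and recall that $t_0=2^{13}\beta_0$. Note that $|\nabla U|^2\le\delta^2/\beta_0$.

\emph{Step 1: $\mu$ is close to $\nu$.} For $r_n=r\wedge n$, \eqref{direct} gives $\Var_\nu(r_n)\le\frac{\delta^2}4\nu(r_n^2)$. By \eqref{five}, with $A$ a large ball, $\nu(r_n^2)$ stays bounded. So $r\in L^2(\nu)$, and we normalize $U$ so that $\nu(r^2)=1$. Then
$$\|r-1\|^2_{L^2(\nu)}=2(1-\nu(r))\le2\Var_\nu(r)\le\delta^2 .$$
In particular $\mu(K)^{1/2}\ge\nu(K)^{1/2}-\delta$, so that $\mu(K)\ge1/2$.

\emph{Step 2: \eqref{H} holds with $\theta=1/2$, for all $f$.} The set $\{|f|\ge|m_f|\}$ meets $K$ in $\nu$-measure at least $1/4$. Thus $m_f^2\le4t_0\,\nu(kf^2)$, and by \eqref{converse},
$$\frac14\int f^2|\nabla U|^2d\nu\le\frac{\delta^2}2\Big(\cE_\nu(f)+\frac{m_f^2}{\beta_0}\Big)\le2^{14}\delta^2\cQ_\nu(f)=\frac14\cQ_\nu(f).$$

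\emph{Step 3: the left inequality.} Let $f$ be bounded with $\cE_\mu(f)<\infty$. Choose the constant $a$ so that $\psi=(f-a)r$ has $\pi(\psi)=0$; then $|f-a|\le\Osc(f)$. The energy $\cE_\nu(\psi)$ is finite because $\nabla U$ is bounded. By Step 2 and \eqref{center},
$$\cE_\nu(\psi)^{1/2}\le\cE_\mu(f)^{1/2}+\tfrac12\cQ_\nu(\psi)^{1/2}\le\cE_\mu(f)^{1/2}+2^{-1/2}\cE_\nu(\psi)^{1/2}.$$
Hence $\cQ_\nu(\psi)\le2\,\cE_\nu(\psi)\le24\,\cE_\mu(f)$. For $t>t_0$, Theorem \ref{thmtau} (2) now gives
$$\Var_\mu(f)\le\nu(\psi^2)\le24\,t\,\cE_\mu(f)+\mu(\tau>t)\Osc^2(f).$$
Let $t$ decrease to $q_\mu(\tau,s)$.

\emph{Step 4: the right inequality.} By \eqref{sandwichq} and Lemma \ref{lemcompare} (1) applied to $\mu$,
$$q_\mu(\tau,s)\le15\,\beta_\mu(s/5)+12\,t_0 .$$
It remains to bound $\beta_0$ in terms of $\beta_\mu$. By minimality of $\beta_0$, there is $0\le f\le1$ with $\Var_\nu(f)>\frac{\beta_0}2\cE_\nu(f)+2^{-8}$. In particular $\cE_\nu(f)\le1/(2\beta_0)$.

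Let $\tilde f=f\min(1,1/r)$. Then $r|\nabla\tilde f|\le|\nabla f|+\frac12|\nabla U|$, so $\cE_\mu(\tilde f)\le2/\beta_0$. For every $a\in[0,1]$,
$$\|\tilde f-a\|_{L^2(\mu)}=\|f\min(r,1)-ar\|_{L^2(\nu)}\ge\|f-a\|_{L^2(\nu)}-2\delta\ge2^{-5}.$$
So $\Var_\mu(\tilde f)\ge2^{-10}$, while $\Osc(\tilde f)\le1$. The weak inequality for $\mu$ and $\tilde f$ gives $\beta_0\le2^{12}\beta_\mu(2^{-11})$.
\end{proof}

As $s\to0$, the constants can be made asymptotically exact.

\begin{theorem}\label{thmasymp}
Take a pinning for which $K$ is a ball. Let $\mu=e^{-U}\nu$ be a probability measure such that \eqref{H} holds with $\theta<1$, and assume that $\mu$ satisfies no Poincar\'e inequality. Then for each $\varepsilon\in(0,1)$ and all small enough $s$,
$$(1-\varepsilon)\,\frac{1-\theta}{1+\theta}\;q_\mu\big(\tau,(1+\varepsilon)s\big)\le\beta_\mu(s)\le\frac{1+\varepsilon}{(1-\theta)^2}\;q_\mu(\tau,s).$$
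\end{theorem}

\begin{proof}
Combine \eqref{sandwichq} with Lemma \ref{lemcompare} (2) applied to $\mu$. That lemma also shows that $\beta_\mu^k(s)\to\infty$, so the term $t_0$ in \eqref{sandwichq} plays no role for small $s$.
\end{proof}

\section{Radial measures and radial weights.}\label{secradial}

Let $\nu$ be radial and let $K$ be a centered ball. The largest maximizer $g_t$ is then radial. For $t>t_0$, equation \eqref{pde} shows that $-Lg_t$ is non-positive on $K$, non-negative outside $K$, and of mean zero. Its integral over $\{|x|>R\}$ is therefore non-negative for every $R$. This integral is the outward flux of $\nabla g_t$ through the sphere of radius $R$. Hence $g_t$ is non-decreasing in $|x|$.

If moreover $\nu$ satisfies no Poincar\'e inequality, then $\{g_t=1\}=\{|x|\ge R_t\}$ for finite radii $R_t\to\infty$, and Theorem \ref{thmtau} reads
\begin{equation}\label{ball}
\int_{B(0,R_t)}f^2d\nu\le t\,\cQ(f)\quad\text{for all $f$, with equality for }f=g_t .
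\end{equation}

\begin{remark}\label{remradial}
For radial $\nu$ and $\nu(K)\ge1/2$, the function $T_1$ is non-decreasing in $|x|$. So $T_1(x)\le q_\nu\big(T_1,\frac12\nu(|y|>|x|)\big)$. Proposition \ref{propconverse} and Lemma \ref{lemcompare} (1) then give
$$T_1(x)\le C_\nu\,\beta_\nu\big(\tfrac1{80}\,\nu(|y|>|x|)\big),$$
with $C_\nu$ depending on $\nu$. Together with the Poincar\'e inequality on $K$, this recovers Corollary 4.4 of \cite{CCG} for radial measures, with $1/80$ in place of $1/4$.
\hfill$\diamondsuit$
\end{remark}

We write $\langle x\rangle=(1+|x|^2)^{1/2}$.

\begin{example}\label{excauchy}
\textbf{Generalized Cauchy distributions.}

Let $\nu\propto\langle x\rangle^{-d-\alpha}dx$ with $\alpha>0$. Let $\mu=e^{-U}\nu$ be a probability measure with $|x||\nabla U(x)|\to0$ at infinity. We prove that
\begin{equation}\label{bessel}
\beta_\mu(s)\sim j_{\alpha/2}^{-2}\;q_\mu(|x|^2,s)\qquad(s\to0).
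\end{equation}
The known converse inequality for $\nu$ \cite[Example 3.5]{CCG} gives a constant $A$ such that
$$\int f^2\langle x\rangle^{-2}d\nu\le A\Big(\cE(f)+\int_{B(0,1)}f^2d\nu\Big).$$
Given $\theta\in(0,1)$, choose a centered ball $K\supset B(0,1)$ and $M\geq 0$ with $\frac14|\nabla U|^2\le\theta^2A^{-1}\langle x\rangle^{-2}+M\one_K$. With $1/t_0=1+M/\theta^2$, condition \eqref{H} holds, and $\int f^2\langle x\rangle^{-2}d\nu\le A\,\cQ(f)$.

The equality in \eqref{ball} gives $t\le A(1+R_t^2)$. The inequality in \eqref{ball}, for a bump function on $\{R_t/2<|x|<R_t\}$, gives $R_t^2=O(t)$. Moreover
$$\int g_t^2\langle x\rangle^{-2}d\nu\le\frac At\,\nu(g_t^2)\le\frac12\int g_t^2\langle x\rangle^{-2}d\nu+\frac At\,\nu\Big(\langle x\rangle^2>\frac t{2A}\Big),$$
so the left side is $O(t^{-1-\alpha/2})$.

Let $G_t(y)$ be the value of $g_t$ at radius $R_ty$. Take a sequence $t\to\infty$ along which $R_t/\sqrt t\to\kappa\in(0,\infty)$. By \eqref{pde} and continuous dependence for linear differential equations, $G_t$ converges locally uniformly on $(0,1]$ to the solution of
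$$G''-\frac{1+\alpha}y\,G'+\kappa^2G=0,\qquad G(1)=1,\quad G'(1)=0 .$$
This limit is non-negative and non-decreasing. By Fatou's lemma $\int_0^1G^2y^{-3-\alpha}dy<\infty$, so $G(0+)=0$. Hence $G$ is a multiple of $y^{1+\alpha/2}J_{1+\alpha/2}(\kappa y)$, and $G'$ is a non-zero multiple of $y^{1+\alpha/2}J_{\alpha/2}(\kappa y)$. Since $G'\ge0$ and $G'(1)=0$, we get $\kappa=j_{\alpha/2}$.

Thus $R_t\sim j_{\alpha/2}\sqrt t$, and $q_\mu(\tau,s)\sim j_{\alpha/2}^{-2}\,q_\mu(|x|^2,s)$ whatever $\theta$ was chosen. For each $\lambda>0$ we have $U(\lambda x)-U(x)\to0$ at infinity. So $\mu(|x|>R)$ is regularly varying with index $-\alpha$. In particular $\mu$ satisfies no Poincar\'e inequality, and $q_\mu(|x|^2,\cdot)$ is regularly varying at $0$. Apply Theorem \ref{thmasymp} and let $\varepsilon,\theta\to0$ to obtain \eqref{bessel}.
\hfill$\diamondsuit$
\end{example}

\begin{example}\label{exsubbotin}
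\textbf{Subbotin distributions.}

Let $\nu\propto e^{-\langle x\rangle^\alpha}dx$ with $0<\alpha<1$. Let $\mu=e^{-U}\nu$ be a probability measure with $|x|^{1-\alpha}|\nabla U(x)|\to0$ at infinity. Then
$$\beta_\mu(s)\sim\frac4{\alpha^2}\,\big(\ln(1/s)\big)^{2(1-\alpha)/\alpha}\qquad(s\to0).$$
Indeed, for compactly supported $f=e^{W/2}h$,
$$\cE_\nu(f)=\int|\nabla h|^2dx+\int Vf^2d\nu,\qquad V=\tfrac14|\nabla W|^2-\tfrac12\Delta W\sim\tfrac{\alpha^2}4|x|^{2\alpha-2}.$$
Given $\varepsilon$ and $\theta$, take $K$ so large and $t_0$ so small that $V+k$ dominates both $(1-\varepsilon)\frac{\alpha^2}4\langle x\rangle^{2\alpha-2}$ and $|\nabla U|^2/(4\theta^2)$. Then \eqref{H} holds, and the equality in \eqref{ball} gives
$$\limsup_{t\to\infty}\,t\,R_t^{2\alpha-2}\le\frac4{(1-\varepsilon)\alpha^2}.$$
Next use \eqref{ball} with $h(x)=\varphi(|x|/R_t)$, where $\varphi$ is a fixed bump function supported in $(1-\varepsilon,1)$. Here $\int|\nabla h|^2dx=O(R_t^{-2})\,\nu(f^2)$, so
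$$\liminf_{t\to\infty}\,t\,R_t^{2\alpha-2}\ge\frac{4(1-\varepsilon)^2}{\alpha^2}.$$
Finally $U=o(|x|^\alpha)$. So $q_\mu(|x|,s)\sim(\ln(1/s))^{1/\alpha}$, and $\mu$ satisfies no Poincar\'e inequality. Theorem \ref{thmasymp} concludes.
\hfill$\diamondsuit$
\end{example}

\begin{example}\label{excounter}
\textbf{A measure with no optimal radial weight.}

On $\R$, let $\nu\propto p\,dx$, where $p(x)=e^{-x}$ for $x\ge-1$ and, for $n\ge1$,
$$p=e^{-n^2}/n\ \text{ on }[-n-\tfrac12,-n),\qquad p=e^{-n^2}\ \text{ on }A_n=[-n-1,-n-\tfrac12).$$
Smoothing the jumps on short enough intervals makes the potential locally Lipschitz and preserves the estimates below.

For $x\in[-n-1,-n]$ we have $\nu((-\infty,x])\int_x^0dy/p=O(n)$. By Muckenhoupt's criterion \cite{Mu}, the restriction of $\nu$ to $[-n-1,\infty)$ has Poincar\'e constant $O(n)$. The rest of the line has mass $O(e^{-n^2})$. Therefore
\begin{equation}\label{sqrtlog}
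\beta_\nu(s)=O\big(\sqrt{\ln(1/s)}\big).
\end{equation}
Let $f_n$ equal $1$ to the left of $-n-\frac12$, equal $0$ to the right of $-n$, and be affine in between. Then $\cE(f_n)=O(\nu(A_n)/n)$, so $\nu$ satisfies no Poincar\'e inequality.

Suppose that a finite weight $\omega$ satisfies $\inf_a\int(f-a)^2\omega^{-2}d\nu\le A\,\cE(f)$ for some $A$ and all $f$. Take $f=f_n$ with $n$ large. Values $a\ge1/2$ are excluded by the contribution of $[0,\infty)$, so $\int_{A_n}\omega^{-2}d\nu=O(\nu(A_n)/n)$. Thus, for some $c>0$,
\begin{equation}\label{half}
\omega^2\ge cn\quad\text{on at least half of }A_n .
\end{equation}
If $\omega$ is even, the same holds on $-A_n$, whose mass is of order $e^{-n}$. Then $q_\nu(\omega^2,s)\ge c'\ln(1/s)$ for small $s$. By \eqref{sqrtlog}, no even weight is optimal.

In our notation, the weight of \cite[Proposition 4.3 and Corollary 4.4]{CCG} is $\omega^2(x)=4\beta_\nu\big(\frac14\nu(|y|>|x|)\big)$. Here it is $O(\sqrt{1+|x|})$, which contradicts \eqref{half}. So those two statements fail for this measure. The rearrangement identity in their proof requires the function called $h$ there to be non-increasing, whereas it is non-decreasing.
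\hfill$\diamondsuit$
\end{example}

\appendix

\section{Proofs of Section 2}\label{appA}

\noindent\textbf{Proof of Lemma \ref{lemcore}}
\begin{proof}
Put $t=2^9\beta_0$. Call a Borel set $A$ \emph{bad} if there is a function $0\le f\le1$ such that
$$f=1\text{ on }A,\qquad\nu(f>0)\le1/2,\qquad t\,\cE(f)<\nu(A).$$
Bad sets have positive measure, so a maximal family $(A_i)$ of disjoint bad sets is countable. Let $f_i$ be the corresponding functions, and let $K$ be the complement of $\bigcup_iA_i$.

By maximality, $K$ contains no bad set. Thus $\nu(K\cap\{h=1\})\le t\,\cE(h)$ whenever $0\le h\le1$ and $\nu(h>0)\le1/2$. Applying \eqref{trunc} to $(f-m_f)_\pm$ gives the stated inequality, with $t_0=16t$.

To estimate $\nu(K)$, let $S=\sum_{i\le n}\epsilon_if_i$ with independent uniform signs $\epsilon_i$. Then $\mathbb E\,\cE(S)=\sum_{i\le n}\cE(f_i)\le1/t$. If $i\le n$, $x\in A_i$ and $f_i(y)=0$, then conditioning on the other signs shows that $|S(x)-S(y)|\ge1$ with probability at least $1/2$. Hence
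$$\frac14\sum_{i\le n}\nu(A_i)\le\mathbb E\,(\nu\otimes\nu)\big(|S(x)-S(y)|\ge1\big)\le2\,\mathbb E\,\nu\big(|S-m_S|\ge\tfrac12\big).$$
The functions $h_\pm=\min(1,2(S-m_S)_\pm)$ vanish on sets of measure at least $1/2$. So
$$\nu(h_\pm^2)\le2\Var_\nu(h_\pm)\le2\beta_0\,\cE(h_\pm)+2^{-7}.$$
Adding the two bounds gives $\nu(|S-m_S|\ge\frac12)\le8\beta_0\,\cE(S)+2^{-6}$. We conclude that $\sum_{i\le n}\nu(A_i)\le64\beta_0/t+1/8=1/4$ for every $n$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lemcompare}}
\begin{proof}
(1) For $0\le g\le1$, \eqref{five} and \eqref{weak} give $\nu(g^2)\le5\beta_\nu(s)\cE(g)+5s+4t_0\,\nu(kg^2)$.

(2) The assumption means that $\beta_\nu(s)\to\infty$ as $s\to0$. For $0\le f\le1$ and $t>t_0$, Cauchy--Schwarz and Theorem \ref{thmtau} give
$$\nu(f)^2\le2\int_{\{\tau\le t\}}f^2d\nu+2\nu(\tau>t)\,\nu(f^2)\le2t\,\cQ(f)+2\sigma_\nu(t)\,\nu(f^2).$$
Therefore $(1-2\sigma_\nu(t))\,\nu(f^2)\le(\beta_\nu(s)+2t)\cQ(f)+s$. For a fixed large $t$ we get
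$$\beta^k_\nu((1+\varepsilon)s)\le(1+\varepsilon)(\beta_\nu(s)+2t),$$
and the left inequality follows for small $s$.

By the Poincar\'e inequality on the ball $K$, there is $A$ such that $\cQ(f)\le A^2\cE(f)$ whenever $\int_Kf\,d\nu=0$. So $\sigma_\nu(t)=0$ would imply a Poincar\'e inequality for $\nu$. Hence $\sigma_\nu>0$, and every $g_t$ is positive.

Let $f$ be a test function. Take $\varphi=f^2/(g_t+\delta)$ in \eqref{EL}, and write $X=\nabla g_t/(g_t+\delta)$. Then
$$\int f^2|X|^2d\nu\le\int\big(2f\nabla f\cdot X+kf^2\big)d\nu\le\frac12\int f^2|X|^2d\nu+2\,\cQ(f).$$
Letting $\delta\to0$, we obtain $\int f^2|\nabla\ln g_t|^2d\nu\le4\,\cQ(f)$.

Given $\eta>0$, let $\chi=(1+\eta\ln g_t)_+$, with $t$ so large that $\chi=0$ on $K$. Note that $\chi=1$ on $\{\tau>t\}$. If $\int_Kf\,d\nu=0$, then $\|f\|_\infty\le\Osc(f)$, and
$$\cQ(\chi f)=\cE(\chi f)\le(1+2\eta A)^2\cE(f).$$
It follows that
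$$\Var_\nu(f)\le\int_{\{\tau\le t\}}f^2d\nu+\nu(\chi^2f^2)\le\big(tA^2+(1+2\eta A)^2\beta^k_\nu(s)\big)\cE(f)+s\Osc^2(f).$$
Thus $\beta_\nu(s)\le tA^2+(1+2\eta A)^2\beta^k_\nu(s)$. Choose $\eta$ small, and then $s$ small.
\end{proof}

\section{Proofs of Section 3}\label{appB}

\noindent\textbf{Proof of \eqref{local}}
\begin{proof}
Write $B_R=B(0,R)$. In this proof $C$ may depend on $\nu$ and $R$, but not on $j$. Each $u_j$ is $C^1$ and $\tau$ is locally bounded. So it suffices to consider the indices $j$ with $p_j>0$ and $S_j\cap B_{4R}=\emptyset$.

Put $v=\ln F_j$ and $\epsilon=p_j/t_j\le1/t_0$. Let $m$ be a median of $v$ for Lebesgue measure on $B_{3R}$, and let $\varphi$ be $v-m$ truncated to $[-a,a]$. By \eqref{L1}, $\cE(\varphi)=\cE(v,\varphi)\le a\epsilon$. The Poincar\'e inequality on $B_{3R}$ gives
$$\big|B_{3R}\cap\{|v-m|\ge a\}\big|\le C\epsilon/a\qquad\text{for all }a>0 .$$
Integrating in $a$, we get $\big(\int_{B_{3R}}|v-m|^{1/2}dx\big)^2\le C\epsilon$.

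On $B_{4R}$, the function $G=e^{v-m}$ solves $LG=c_j(1-1/F_j)G$, and this coefficient lies in $[0,\epsilon]$. Also $G$ takes the value $1$ in $B_{3R}$. By Harnack's inequality, $C^{-1}\le G\le C$ on $B_{3R}$. On that ball we thus have $|G-1|\le C|v-m|$ and $|L(G-1)|\le C\epsilon$.

The local maximum principle \cite[Theorem 9.20]{GT}, which allows any positive exponent, gives $\sup_{B_{2R}}|G-1|\le C\epsilon$. The interior $W^{2,p}$ estimate \cite[Theorem 9.11]{GT}, with $p>d$, then gives $\sup_{B_R}|\nabla G|\le C\epsilon$. Hence $\sup_{B_R}|\nabla u_j|\le Cp_j$, which is summable.
\end{proof}

\end{document}
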